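# The exact number of $l_1$ stages in Gaussian compressed sensing at high sampling rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine how much Chrétien's two stage and Alternating $l_1$ algorithms gain over plain $l_1$ minimization at high sampling rates. The matrix is Gaussian of size $(n-d)\times n$, with $\log n\ll d\ll n$. The signal has $k$ zeros, and its other entries are i.i.d., for instance Gaussian. Plain $l_1$ minimization needs $k$ to be about $k_1=\sqrt{\pi nd/2}$. For $n^{1/4}d^{3/4}\ll k\le k_1$, we prove that monotone reweighting, with thresholds that are not too small, needs $(1-o(1))k_1/k$ linear programs even when an oracle tunes every stage. The Alternating $l_1$ algorithm attains this bound. We also find the exact threshold of the two stage algorithm.

## I. INTRODUCTION

In compressed sensing one observes $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m<n$, and reconstructs $x^*$ from the knowledge that many of its entries vanish. Let $k$ be the number of these zeros and let $d=n-m$. In the Gaussian model of Section II, $k\ge d+1$ already makes $x^*$ the unique sparsest solution. Linear programming needs many more zeros.

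We measure how much of this gap each additional linear program closes when $d=o(n)$. This is the regime of error correction [3], or equivalently of regression with $d$ unknowns and $k$ exact observations among $n$.

### A. The $l_1$ and the Reweighted $l_1$ relaxations

When $m/n\to1$, the Donoho–Tanner weak threshold [4] of plain $l_1$ minimization becomes
$$k_1=\sqrt{\pi nd/2}.$$
Guarantees of order $\sqrt{nd}$ are known for arbitrary oblivious outliers [5], [6]. The Reweighted $l_1$ method [7] solves further programs with weights $u/(u+|x_i|)$ computed from the current iterate. Khajehnejad, Xu, Avestimehr and Hassibi [8] gave a strict, but not sharp, improvement of the weak threshold by two steps.

The closest earlier work is by Compton and Schramm [9], on a planted version of the regression problem. They show that convex M-estimators fail when $k\ll\sqrt{nd}$. They also show that polynomial time recovery is possible, up to logarithmic factors, above
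$$k_*=n^{1/4}d^{3/4},$$
and they give a statistical query lower bound. The scale $k_*$ is thus due to them. Our subject is the number of programs needed between $k_*$ and $k_1$.

### B. The Alternating and the two stage $l_1$ algorithms

Chrétien's Alternating $l_1$ algorithm [2] repeatedly removes the penalty from the entries larger than $1/u$. Iterative support detection [10] is similar. The two stage algorithm of [1] releases the $\rho m$ largest entries, once. In [1], $\rho$ is restricted to $(0,1/2)$, and simulations are reported in which two steps usually suffice.

In the model of Section II we prove the following.

1. For $k_*\ll k\le k_1$, every admissible reweighting scheme needs $(1-o(1))k_1/k$ programs, and the Alternating $l_1$ algorithm attains this. So $r$ stages divide the threshold by exactly $r$, to first order, for all $r=o((n/d)^{1/4})$.
2. The Alternating $l_1$ algorithm succeeds as soon as $k\ge Ck_*$, with no logarithmic factor.
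3. The two stage algorithm has an explicit sharp threshold. With $\rho$ fixed, no number of repetitions lowers the threshold below $\sqrt{1-\rho}\,k_1$.
4. For the Alternating $l_1$ algorithm with an admissible threshold, the count $k_1/k$ is no longer attained when $d\log^3(n/d)\ll k\ll k_*$.

To our knowledge, no sharp count was known for a growing number of stages. Our method extends a classical idea, the linearization of iterated trimmed estimators (see [11] for fixed dimension).

## II. THE MULTI STAGE $l_1$ METHOD

Let $n\to\infty$ with $d/\log n\to\infty$ and $d/n\to0$. The entries of $A$ are i.i.d. $\mathcal N(0,1)$. The signal vanishes on a fixed set $Z$ of size $k\le C_0k_1$, where $C_0$ is a constant. Its entries $\xi_i$ on $S=Z^c$ are i.i.d. with a fixed density $f$, and are independent of $A$.

We choose the unit of amplitude so that $f(0)=1/2$, and put
$$p(\tau)=P(|\xi|\le\tau),\qquad q(\tau)=f(\tau)/f(0).$$
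The letter $g$ denotes a standard normal variable.

**Assumption (H).** The density $f$ is even, Lipschitz and strictly decreasing on $[0,\infty)$. For some $c_0>0$ and all $\tau\ge0$,
$$q(\tau)\ge1-p(\tau)\ge P(c_0|g|>\tau).$$

Gaussian, Laplace and logistic densities satisfy (H). Note that $1-q(\tau)\le p(\tau)\le\tau$. Write
$$R=\sqrt{d/n},\qquad L=\log(n/d),\qquad\kappa=k/k_1 .$$
Then $k\gg k_*$ means $\kappa\gg\sqrt R$.

> **Algorithm 1** Multi stage $l_1$ scheme
>
> **Step 1:** $x^{(1)}\in\operatorname{argmin}_{Ax=y}\|x\|_1$.
>
> **Step $l+1$:** choose weights $w_i$ from $x^{(l)}$ and take $x^{(l+1)}\in\operatorname{argmin}_{Ax=y}\sum_iw_i|x_i|$.

A stage is *admissible* if it is of one of the following two types.

- **Truncated**, with threshold $\tau\in[R^2L^4,\infty]$. Here $w_i=1$ if $|x_i^{(l)}|<\tau$ and $w_i=0$ if $|x_i^{(l)}|>\tau$. Ties receive any weight in $[0,1]$. We set $w=1_{[0,\tau]}$.
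- **Smooth.** Here $w_i=w(|x^{(l)}_i|)$, where $w\ge0$ is continuous and nonincreasing, $w(0)=1$, and $w(a)\ge1-a/\sqrt R$.

The Alternating $l_1$ algorithm uses truncated stages with $\tau=1/u$. Releasing the $\lfloor\rho m\rfloor$ largest entries is also a truncated stage. Reweighted $l_1$ is smooth when $u\ge\sqrt R$.

The smallest admissible threshold keeps about $dL^4$ entries of $S$ penalized. With fewer than $d$ penalized entries, the set of minimizers would be unbounded.

The function $w$ may change at each stage and may depend on $A$ and on $x^*$ itself. All results hold for every choice of minimizers.

## III. MAIN RESULTS

We use the following notation. The constants $c,C$ depend only on $f$ and $C_0$ unless stated otherwise. "W.h.p." means with probability tending to one. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in all vectors and weights, and $|\cdot|$ is the Euclidean norm.

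The iterates depend on $A$ only through its kernel. This kernel has the law of the range of an $n\times d$ standard Gaussian matrix $B$, whose rows we call $b_i$. We may therefore write the feasible points as
$$x(v)=x^*-RBv,\qquad v\in\mathbb R^d,$$
and $x^{(l)}=x(v_l)$. Recovery means $v_l=0$.

The standard bounds on Gaussian singular values [12], with a union bound over subsets, give w.h.p.
$$|x(v)-x^*|=(1+o(1))\sqrt d\,|v|,\qquad\sum_{i\in J}\langle b_i,\nu\rangle^2\le CdL\tag{1}$$
for all $v$, all unit vectors $\nu$ and all $|J|\le3d$. Hence, for $\Lambda=C_1\sqrt L$ with $C_1\ge2$ large, fewer than $d$ indices have $|\langle b_i,\nu\rangle|>\Lambda$.

By general position, almost surely at most $d+1$ indices have $|x_i(v)|$ equal to any given positive value. Also, at most $d$ indices of $S$ have $x_i(v)=0$. We call such indices *exceptional*. By (1), they contribute $O(d\sqrt L)$ to the vector sums below.

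Let $\mathcal C$ be the class of Boolean combinations of at most 20 half-spaces of $\mathbb R\times\mathbb R^d$. Its VC dimension is $O(d)$. We use the following inequality, which is [13, Corollary 5.1] combined with Haussler's covering bound and Bousquet's inequality [14].

**(VC)** Take $N$ i.i.d. points with law $P$, a set $E$ with $P(E)\le\pi_0\le1$, and $\alpha\in(0,1]$. Put $\eta=d\log(e/\alpha)+x$. With probability at least $1-e^{-x}$, for every $D\in\mathcal C$ with $P(D\cap E)\le\alpha\pi_0$, the number of points in $D\cap E$ is within $C(\sqrt{N\alpha\pi_0\eta}+\eta)$ of its mean.

**Lemma III.1** *Let $Y(\xi,b)$ take values in $\{0,\pm1,\pm2\}$, with level sets that are Boolean combinations of at most 10 half-spaces. Let $M=1$, or $M=\langle b,\nu\rangle$ with $|\nu|=1$. For $I=S$, or for $I=Z$ (where $\xi=0$), let $\mathrm{Dev}_I$ be the sum of $MY$ over $I$ minus its mean. W.h.p. the following hold for all such $Y$ and $M$.*

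*i. $|\mathrm{Dev}_I|\le CL\sqrt{d\,|I|\,P(Y\ne0)}+CdL^{3/2}$.*

*ii. Let $\varrho\in[R,1]$ and $|t|,|t'|\le\varrho$. Suppose that $Y\neq0$ forces $\xi$ to lie within $\varrho+|\langle b,t\rangle|+|\langle b,t'\rangle|$ of one of three given numbers. Then $|\mathrm{Dev}_S|\le C\sqrt{nd\varrho}$.*

**Proof.** In case ii, first round $\varrho$ up to a power of two. Set $Y$ to zero where $|M|>\Lambda$. In case ii, also set it to zero where $|\langle b,t\rangle|$ or $|\langle b,t'\rangle|$ exceeds $\Lambda\varrho$. By (1), the sum changes by $O(d\sqrt L)$. The mean changes by $O(ne^{-\Lambda^2/4})=O(d)$.

Now $MY$ is an integral over $\lambda\in[0,\Lambda]$ of a bounded linear combination of indicators of the sets
$$D=\{Y=y_0,\ \pm M>\lambda\}\in\mathcal C,\qquad y_0\ne0.$$

For i, apply (VC) with $\pi_0=1$, $x=d$ and $\alpha=e^{-h}$, for $h=0,\dots,\lceil L\rceil$. Each count deviates by at most $C\sqrt{|I|P(D)dL}+CdL$. Integration over $\lambda$ gives i.

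For ii, cut the real line into $1/\varrho$ intervals of probability $\varrho$, which we call cells. Each cell has length at least $2\varrho$. Apply (VC) with $E=K\times\mathbb R^d$, $\alpha=e^{-h}$ and $x=d(1+h)$, for all cells $K$, all dyadic $\varrho\ge R$ and all integers $h\ge0$. The total failure probability is $O(\sqrt n\,e^{-d})=o(1)$.

Let $j$ be the number of cells strictly between $K$ and the nearest cell containing one of the three numbers. Each value of $j$ occurs at most nine times. On $D\cap E$ we have
$$|\langle b,t\rangle|+|\langle b,t'\rangle|\ge(2j-1)\varrho.$$
So $D\cap E$ is empty if $j>\Lambda+1$. Otherwise, the independence of $\xi$ and $b$ gives $P(D\cap E)\le C\varrho e^{-c(j+\lambda)}$. The count in $D\cap E$ thus deviates by at most
$$C\sqrt{nd\varrho}\,e^{-c'(j+\lambda)}+Cd\Lambda.$$
Summing over cells and integrating over $\lambda$ gives $C\sqrt{nd\varrho}+Cd\Lambda^3$. Finally, $d\Lambda^3=o(\sqrt{ndR})$. □

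For a function $\psi$ on $[0,\infty)$, define
$$G(\psi)=\frac1{\sqrt{nd}}\sum_{i\in S}\psi(|\xi_i|)\operatorname{sign}(\xi_i)\,b_i,\qquad\|\psi\|^2=\frac1{|S|}\sum_{i\in S}\psi(|\xi_i|)^2 .$$

**Lemma III.2** *W.h.p., $|G(\psi)|=(1+o(1))\|\psi\|$ for all nonnegative nonincreasing $\psi$. Moreover, $\big|\,\|1_{[0,\tau]}\|^2-p(\tau)\big|\le R$ for all $\tau$.*

**Proof.** Condition on the $\xi_i$ and order them by magnitude. The vectors $(\psi(|\xi_i|))_i$ lie in the monotone cone. The unit vectors of this cone have squared Gaussian width at most $\sum_{j\le n}1/j=o(d)$ [15].

Gordon's theorem [16] states that a standard Gaussian matrix with $d$ rows maps a set of unit vectors of width $\omega$ to vectors of norm $\sqrt d+O(\omega+x+1)$, with probability at least $1-2e^{-x^2/2}$. Since $|S|/n\to1$, the first claim follows. The second is the Dvoretzky–Kiefer–Wolfowitz inequality, because $nR^2=d\to\infty$. □

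Consider a stage whose weights are computed at $x(v)$. Its objective is $\Phi(v')=\sum_iw_i|x_i(v')|$. Let $\sigma_i$ be a subgradient of the absolute value at $x_i(v')$, and put
$$F_S=\frac1{\sqrt{nd}}\sum_{i\in S}w_i\sigma_ib_i,\qquad F_Z=-\frac1{\sqrt{nd}}\sum_{i\in Z}w_i\sigma_ib_i .$$
Up to a fixed positive factor, the subgradients of $\Phi$ at $v'$ are the vectors $F_Z-F_S$. In particular, a minimizer satisfies $F_S=F_Z$ for some choice of the $\sigma_i$.

Write $w=\int1_{[0,\tau]}\,\mu(d\tau)$, with $\mu$ a probability measure on $(0,\infty]$. Define
$$q_w=\int q\,d\mu,\qquad\varphi=E\,w(R|g|\,|v'-v|).$$
For a truncated stage put $\theta=\tau/R$. Step 1 is the case $\tau=\infty$, for which we take $v=0$.

**Lemma III.3** *W.h.p. the following hold for all admissible stages and all choices of the $\sigma_i$.*

*i. If $|v|,|v'|\le2R^{-1/2}$, then*
$$F_S=G(w)-(1-q_w)v-\varphi\,(v'-v)+O\big(\sqrt R\,(1+|v|+|v'|)\big).\tag{2}$$

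*ii. For a truncated stage with $\tau\le\sqrt R$ and $|v|\le R^{-1/2}$, and for every $v'$,*
$$F_S=-\varphi\,(v'-v)+o(\theta).\tag{3}$$

*iii. For all $v$ and $v'$,*
$$|F_Z|\le(1+o(1))\,\kappa\,E\,w(R|g|\,|v|)+CRL^3.\tag{4}$$
*For a truncated stage and $v'\ne0$,*
$$\langle F_Z,v'/|v'|\rangle\ge\kappa\big(1-e^{-\theta^2/(2|v|^2)}-o(1)\big)-CRL^3,\tag{5}$$
*where the exponential is read as $0$ if $v=0$ or $\tau=\infty$.*

**Proof.** Exceptional indices contribute $O(R\sqrt L)$, which every error term absorbs. By integration against $\mu$, it suffices to treat $w=1_{[0,\tau]}$ for an arbitrary $\tau>0$.

Put $a=R\langle b,v\rangle$ and $a'=R\langle b,v'\rangle$. Let $\chi$ be $a'-a$ clipped to $[-\tau,\tau]$. Gaussian integration by parts gives
$$E[ba]=Rv,\qquad E[b\chi]=R\varphi\,(v'-v).$$

For i, take
$$Y=\operatorname{sign}(\xi-a')1_{|\xi-a|\le\tau}-\operatorname{sign}(\xi)1_{|\xi|\le\tau}.$$
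If $Y\ne0$, then $\xi$ is within $|a|+|a'|$ of one of $0,\pm\tau$. Lemma III.1.ii, with $\varrho=R(1+|v|+|v'|)$, bounds the deviation of $F_S-G(w)$ from its mean by $C\sqrt\varrho$. Since $f$ is Lipschitz,
$$E[Y\mid b]=\int_\tau^{\tau+a}f+\int_{-\tau}^{-\tau+a}f-2\int_0^{a+\chi}f=-(1-q(\tau))a-\chi+O(a^2+a'^2).$$
For $\tau=\infty$ the first two integrals are absent. Multiply by $b$, take expectations, and use $|S|/\sqrt{nd}=(1-O(R))/R$. The quadratic remainder gives $O(R|v|^2+R|v'|^2)$, which is absorbed in (2).

For ii, take $Y=\operatorname{sign}(\xi-a')1_{|\xi-a|\le\tau}$. Then $P(Y\ne0)\le\tau$, and
$$E[Y\mid b]=-\chi+O(\tau(\tau+|a|)).$$
The mean of $F_S$ is therefore $-\varphi(v'-v)+o(\theta)$. By Lemma III.1.i, the deviation is $O(L\sqrt\tau+RL^{3/2})$. This is $o(\theta)$ because $\tau\ge R^2L^4$.

For iii, put $P_0=P(|a|\le\tau)$. For a unit vector $\nu$, put
$$\gamma=\sqrt{\pi/2}\;E\big[|\langle b,\nu\rangle|1_{|a|\le\tau}\big].$$
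Lemma III.1.i gives
$$\frac1{\sqrt{nd}}\sum_{i\in Z}w_i|\langle b_i,\nu\rangle|=\kappa\gamma+O\big(L\sqrt{\kappa RP_0}+RL^{3/2}\big)=\kappa\gamma+O\big(\kappa P_0/L+RL^3\big).$$
The left side bounds $\langle F_Z,\nu\rangle$ from above, and equals it when $\nu=v'/|v'|$.

Šidák's inequality [17] says that two symmetric slabs are nonnegatively correlated under a Gaussian measure. It gives $\gamma\le P_0$, and hence (4). Among events of probability $P_0$, the integral of $|\langle b,\nu\rangle|$ is smallest on $\{|\langle b,\nu\rangle|\le\theta/|v|\}$. This gives $\gamma\ge1-e^{-\theta^2/(2|v|^2)}$, and hence (5). □

From now on we work on the event where (1) and these three lemmas hold. For a truncated stage, define
$$h(x)=xP(|g|\le\theta/x),$$
so that $\varphi|v'-v|=h(|v'-v|)$. We have $h(x)=\theta h_1(x/\theta)$, where $h_1(x)=(2\pi)^{-1/2}\int_{-1}^1e^{-s^2/(2x^2)}ds$ is strictly increasing.

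**Lemma III.4** *Let an admissible stage lead from $v$ to $v'$.*

*i. If $w(a)\ge1-a/\sqrt R$ for all $a$, and $|v|\le cR^{-1/2}$, then $|v'-v|\le2(|v|+\kappa+3)$.*

*ii. For each $\varepsilon\in(0,1/10)$ there is $\delta>0$ with the following property. If $(1+\varepsilon)\kappa+\sqrt R\le|v|\le\delta R^{-1/2}$, then*
$$|v'-\tilde qv-G(\tilde w)|\le(1+3\varepsilon)\kappa+C\sqrt R\,(1+|v|).\tag{6}$$
*Here $\tilde q\in[0,1]$, the function $\tilde w$ is a multiple of $w$ with values in $[0,2]$, and $\tilde q+E\tilde w(|\xi|)\ge1$. Step 1 satisfies (6) with $v=0$, $\tilde q=0$ and $\tilde w=1$.*

**Proof.** Under the assumption of i, we have $\varphi\ge1-\sqrt R\,|v'-v|$. Consider any point $v'$ on the sphere of radius $2(|v|+\kappa+3)$ about $v$. For $c$ small, $\varphi\ge3/4$ there, and the error in (2) is at most $1$. Also $|G(w)|\le1+o(1)$ and $|F_Z|\le\kappa+o(1)$. Hence $\langle F_S-F_Z,v'-v\rangle<0$ on this sphere. By convexity, all minimizers lie inside it. This proves i.

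For ii, put $\kappa'=(1+\varepsilon)\kappa+\sqrt R$ and $\Delta=|v'-v|$. We claim that one of two alternatives holds:

- $\Delta\le\kappa'$; or
- $\varphi\ge1-\varepsilon$ and $|v'|\le2R^{-1/2}$.

For smooth stages and for thresholds $\tau\ge\sqrt R$, the second alternative follows from i when $\delta$ is small.

Suppose that $\tau<\sqrt R$. By (3), (4) and $|v|\ge\kappa'$,
$$h(\Delta)\le(1+\varepsilon/2)\,\kappa\,P(|g|\le\theta/\kappa')+o(\theta)\le(1-\varepsilon/3)\,h(\kappa')+o(\theta).$$
Fix $\beta\in(0,1]$ with $P(|g|\le1/\beta)\ge1-\varepsilon$. If $\kappa'\ge\beta\theta$, then $h(\kappa')\ge\theta h_1(\beta)$. So the right side is below $h(\kappa')$, and $\Delta\le\kappa'$. If $\kappa'<\beta\theta$, the right side is below $h(\beta\theta)$. Then $\Delta<\beta\theta$, which gives the second alternative. The claim is proved.

In the first alternative take $\tilde q=1$ and $\tilde w=0$. In the second take
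$$\tilde q=1-(1-q_w)/\varphi,\qquad\tilde w=w/\varphi .$$
Since $R\Delta\le c_0$, Assumption (H) gives $\varphi\ge\int p\,d\mu\ge1-q_w$. Thus $\tilde q\in[0,1]$ and $\tilde q+E\tilde w(|\xi|)\ge1$.

Now divide the equation $F_S=F_Z$ by $\varphi$, and use (2) and (4). This first shows that $|v'|\le2|v|+C$, and then gives (6). The same computation applies to Step 1, where $\varphi=1$ and $q_w=0$. □

We can now prove the lower bound.

**Theorem III.1** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, w.h.p., every scheme of admissible stages satisfies*
$$\frac{|x^{(r)}-x^*|}{\sqrt d}\ge1-\frac{rk}{k_1}-\varepsilon\qquad\text{for all }r\le c_\varepsilon(n/d)^{1/4}.$$

**Proof.** We prove the bound with $10\varepsilon$ in place of $\varepsilon$. We may then assume $r\kappa\le1-10\varepsilon$.

As long as (6) applies, define
$$\psi_1=1,\qquad\psi_{l+1}=\tilde q_l\psi_l+\tilde w_l,\qquad N_l=\|\psi_l\|,\qquad H_l=|v_l-G(\psi_l)|.$$
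Each $\psi_l$ is nonincreasing with values in $[0,2l]$. By induction, $E\psi_l(|\xi|)\ge1$. The norm $N_l$ is at least the empirical mean of $\psi_l$. So Lemma III.2 gives
$$1-o(1)\le1-2lR\le N_l\le2r.$$
Since $\tilde w_l\ge0$, we also have $N_{l+1}\ge\tilde q_lN_l$.

Let $C_2$ be ten times the constant in (6). Choose $c_\varepsilon\le\min\{\delta/6,\ \varepsilon/(6C_2)\}$. We show by induction on $l\le r$ that
$$H_l\le l(1+3\varepsilon)\kappa+C_2\sqrt R\,(lN_l+4r).\tag{7}$$
This holds for $l=1$ by Lemma III.4.

Assume (7) for some $l$. Then $H_l\le l\kappa+3\varepsilon+\varepsilon N_l$, and Lemma III.2 yields
$$1-l\kappa-5\varepsilon\le|v_l|\le3N_l.\tag{8}$$
If $l<r$, it follows that $\kappa+5\varepsilon\le|v_l|\le\delta R^{-1/2}$. So (6) applies to the next stage. As $1+|v_l|\le5N_l$, we get
$$H_{l+1}\le\tilde q_lH_l+(1+3\varepsilon)\kappa+C_2\sqrt R\,N_l/2 .$$
If $\tilde q_l\ge1/2$, use $N_l/2\le\tilde q_lN_l\le N_{l+1}$. If $\tilde q_l<1/2$, use $\tilde q_lN_l\le N_{l+1}$ and $4r\tilde q_l+N_l/2\le4r$. In both cases (7) holds for $l+1$.

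Thus (8) holds for $l=r$, and (1) concludes the proof. □

The Alternating $l_1$ algorithm attains this bound.

**Theorem III.2** *Run the Alternating $l_1$ algorithm with threshold $\tau=1/u$.*

*i. If $k\ge Ck_*$ and $\tau=4R$, then w.h.p. $x^{(r)}=x^*$ for all $r\ge1+3k_1/k$.*

*ii. Let $k\gg k_*$ and $R\ll\tau\ll\kappa^2$, and fix $\varepsilon>0$. Then w.h.p.*
$$|x^{(r)}-x^*|/\sqrt d\le(1-rk/k_1)_++\varepsilon\qquad\text{for all }r,$$
*and $x^{(r)}=x^*$ for all $r\ge(1+\varepsilon)k_1/k$.*

**Proof.** Let $|v|\le2$ and $0<|v'|\le3$, and put $\nu=v'/|v'|$. For Step 1, (2) and (5) give
$$\langle F_S-F_Z,\nu\rangle\le1-\kappa+o(1)-|v'|.$$
By convexity along rays, $|v_1|\le(1-\kappa+o(1))_+$.

For $\tau\ge R$, we have $|G(w)|\le2\sqrt\tau$ and $1-q(\tau)\le\sqrt\tau$. So (2) and (5) give
$$\langle F_S-F_Z,\nu\rangle\le-D-\varphi\,(|v'|-|v|),\qquad D=\kappa\big(1-e^{-\theta^2/8}-o(1)\big)-C\sqrt\tau .$$
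Suppose that $D>0$. Since $0\le\varphi\le1$, the right side is negative whenever $|v'|>|v|-D$. By convexity along rays, every minimizer satisfies
$$|v'|\le(|v|-D)_+.$$
In case i we have $D\ge\kappa/2$, provided the constant in $k\ge Ck_*$ is large enough. In case ii we have $D=(1-o(1))\kappa$. Iterating proves both statements. □

We turn to the rule of [1]. Fix $\rho\in(0,1)$. Define $\tau_\rho$ by $p(\tau_\rho)=1-\rho$, and put $q_\rho=q(\tau_\rho)$. Let $\kappa_2(\rho)$ be the root in $(0,1)$ of
$$\kappa^2=(1-\rho)+2(1-\rho)q_\rho(1-\kappa)+q_\rho^2(1-\kappa)^2.\tag{9}$$
This root is unique, because the left side increases and the right side decreases on $[0,1]$.

**Theorem III.3** *Fix $\varepsilon>0$. W.h.p. the following hold.*

*i. The two stage algorithm returns $x^*$ if $\kappa\ge\kappa_2(\rho)+\varepsilon$. It does not if $\kappa\le\kappa_2(\rho)-\varepsilon$.*

*ii. If $\kappa\ge\sqrt{1-\rho}+\varepsilon$, repeating its second stage reaches $x^*$ after $O(1/\varepsilon)$ programs.*

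*iii. Let $\kappa\le\sqrt{1-\rho}-\varepsilon$, and let each stage release the $j$ largest entries for some $j\le\rho m$, which may vary. Then no iterate equals $x^*$, whatever the number of stages.*

**Proof.** For bounded $v$, Lemma III.1.i shows that the fraction of indices with $|x_i(v)|\le\tau$ is $p(\tau)+o(1)$, uniformly in $\tau$. Releasing $\lfloor\rho m\rfloor$ entries thus corresponds to a threshold $\tau_\rho+o(1)$.

Let $v$ be bounded and let $\tau$ be bounded away from zero. By Lemma III.4.i, $v'$ is bounded and $\varphi=1-o(1)$. Put $U=G(1_{[0,\tau]})+q(\tau)v$. Then (2) and (4) give
$$U=v'+F_Z+o(1),\qquad|F_Z|\le\kappa+o(1).\tag{10}$$
If $v'=0$, then $|U|\le\kappa+o(1)$. If $v'\ne0$, then (5) forces $F_Z=\kappa v'/|v'|+o(1)$, so that
$$|U|=|v'|+\kappa+o(1).\tag{11}$$
In both cases $v'=(1-\kappa/|U|)_+U+o(1)$.

In particular, $v_1=(1-\kappa)_+G(1)+o(1)$. At the second stage,
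$$U=G\big(1_{[0,\tau]}+q_\rho(1-\kappa)_+\big)+o(1).$$
By Lemma III.2, $|U|^2$ equals, up to $o(1)$, the right side of (9) with $(1-\kappa)_+$ in place of $1-\kappa$. Comparing $|U|$ with $\kappa$ proves i.

For ii, note that $|U|\le\sqrt{1-\rho}+|v|+o(1)$. By (11), each stage either returns $0$ or decreases $|v|$ by at least $\varepsilon/2$.

For iii, fix $\tau_0<\tau_\rho$ with $\sqrt{p(\tau_0)}\ge\sqrt{1-\rho}-\varepsilon/2$. By induction, all thresholds exceed $\tau_0$ and $|v_l|\le2/(1-q(\tau_0))$.

Let $\nu$ be the direction of $G(1_{[0,\tau_0]})$. Lemma III.2 and polarization give
$$\langle G(1_{[0,\tau]}),\nu\rangle=\sqrt{p(\tau_0)}+o(1)\qquad\text{for all }\tau\ge\tau_0.$$
By (10), $\langle v,\nu\rangle\ge0$ implies $\langle v',\nu\rangle\ge\varepsilon/4$. Since Step 1 corresponds to $v=0$, no iterate vanishes. □

The condition $k\gg k_*$ is not an artifact of the proof. Below this scale, the Alternating $l_1$ algorithm needs many more than $k_1/k$ programs to converge to $x^*$.

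**Theorem III.4** *Let $dL^3\ll k\ll k_*$. W.h.p., for every threshold $\tau=1/u\ge R^2L^4$, the Alternating $l_1$ algorithm can have $x^{(r)}=x^{(r+1)}=x^*$ only if*
$$r\ge c\,\frac{k_1}k\,\min\Big\{\frac{k_*}k,\ \frac k{dL^3}\Big\}.$$

**Proof.** At $v=v'=0$, the equation $F_S=F_Z$ and (4) give $|G(1_{[0,\tau]})|\le C\kappa$. Lemmas III.1.i and III.2 bound the left side from below by $c\sqrt{p(\tau)}$. Hence $\tau\le C\kappa^2=o(R)$.

By (10), $|v_1|=1+o(1)$. Consider the stages until $|v_l|$ first leaves $[1/2,2]$, and put $\Delta_l=|v_{l+1}-v_l|$. There are fewer than $r$ such stages, and $\sum\Delta_l\ge1/3$. By (3) and (4), $h(\Delta_l)=o(\theta)$. So $\Delta_l=o(\theta)$, and all the points involved have norm at most $3$.

Let $\mathcal E(v)=\sum_i\min(|x_i(v)|,\tau)$. We have $\min(|x|,\tau)\le w_i|x|+(1-w_i)\tau$, with equality at $x=x_i(v)$. Using the optimality of $v'$, we obtain
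$$\mathcal E(v)-\mathcal E(v')\ge\Phi(v)-\Phi(v')\ge\Phi(v)+\Phi(v')-2\Phi\big(\tfrac{v+v'}2\big).$$
The last expression is a sum of nonnegative terms, one for each index.

Put $s=R\Delta_l$, so that $s\le\tau/3$. An index with $s\le x_i(v)\le2s$ and $R\langle b_i,v'-v\rangle\ge3s$ contributes at least $2s$. For $i\in S$, this event has probability of order $s$. If $\Delta_l\ge RL^3$, Lemma III.1.i shows that there are at least $cns$ such indices. Such a stage therefore decreases $\mathcal E$ by at least $cd\Delta_l^2$.

On the other hand,
$$\mathcal E(v)=n\tau-\int_0^\tau\#\{i:|x_i(v)|\le a\}\,da .$$
For $|v|\le3$ and $a\le\tau$, Lemma III.1.ii with $\varrho=3R$ shows that this count is $|S|a+O(k_*)$. Here we used $\sqrt{ndR}=k_*$, $nR^2\le k_*$ and $k\le k_*$. So $\mathcal E$ varies by at most $C\tau k_*$ on this ball.

The stages with $\Delta_l\ge RL^3$ thus satisfy $\sum\Delta_l^2\le C\kappa^2k_*/d$. By the Cauchy–Schwarz inequality,
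$$1/3\le rRL^3+C\sqrt{r\kappa^2k_*/d}.$$
One of the two terms is at least $1/6$, which gives the stated bound. □

Theorems III.1 and III.2 together determine the number of programs.

**Corollary III.1** *Let $k_*\ll k\le C_0k_1$ and fix $\varepsilon>0$. Let $r_{\min}$ be the least number of linear programs with which some admissible scheme, tuned with knowledge of $x^*$, returns $x^*$. Then w.h.p.*
$$(1-\varepsilon)\,\frac{\sqrt{\pi nd/2}}k\le r_{\min}\le\Big\lceil(1+\varepsilon)\,\frac{\sqrt{\pi nd/2}}k\Big\rceil .$$
*The upper bound is attained by the Alternating $l_1$ algorithm with a deterministic $u$.*

**Proof.** Since $k_1/k=o((n/d)^{1/4})$, Theorem III.1 gives the lower bound. Since $R\ll\kappa^2$, there is a threshold to which Theorem III.2.ii applies, and this gives the upper bound. □

## IV. NUMERICAL VALUES

The table gives the limiting thresholds of Theorem III.3, as multiples of $k_1$, for Gaussian amplitudes. They are computed from the formulas and do not come from simulation.

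| $\rho$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|
| Two stages | 0.908 | 0.817 | 0.693 | 1/2 |
| Unlimited stages | 0.866 | 0.707 | 0.500 | 0 |

In this regime, the restriction $\rho<1/2$ caps the gain at a factor $\sqrt2$, whereas the full Alternating $l_1$ algorithm gains a factor of order $(n/d)^{1/4}$. For example, let $d=\lfloor\sqrt n\rfloor$ and $k=\lfloor n^{3/4-a}\rfloor$ with $0<a<1/8$. Then $(1+o(1))\sqrt{\pi/2}\,n^a$ programs are necessary and sufficient for admissible schemes.

Our lower bounds concern weights computed from the previous iterate, and do not apply to arbitrary decoders. We have not ruled out recovery below $k_*$ after a much larger number of stages.
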